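\documentclass[11pt]{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage{fullpage}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\argmin}{\mathop{\mathrm{argmin}}}

\begin{document}

\begin{center}
{\LARGE An Elementary Proof of the Oracle Inequality\\[4pt] for Sparse Convexification}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We give a short, self-contained proof of Neykov's oracle inequality for penalized least squares over the sparse convexifications
\[
K^{(s)}=\operatorname{conv}\{v\in K:\|v\|_0\le s\}
\]
of a symmetric convex body $K$. The original proof applies the matrix deviation inequality, generic chaining and the majorizing measure theorem to each $K^{(s)}$, and then sums over $s$. We need none of these steps. One sorted $\ell_1$ norm, depending on neither $K$ nor $s$, controls the whole hierarchy, and its dual can be bounded by Jensen's inequality. The theorem is recovered in full, with explicit constants.
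\end{abstract}

\tableofcontents

\section{Introduction}

Consider the linear regression model
\begin{align*}
Y=X\beta+\xi,
\end{align*}
with a random design $X\in\RR^{N\times p}$ and noise $\xi\in\RR^N$. When $p$ exceeds $N$, estimating $\beta$ requires prior information, such as sparsity or membership in a convex set. Neykov \cite{neykov} combines the two. Given a convex body $K$ invariant under sign changes and permutations of the coordinates, he runs least squares over each set
\begin{align*}
K^{(s)}:=\operatorname{conv}\{v\in K:\|v\|_0\le s\},\qquad 1\le s\le p,
\end{align*}
and chooses $s$ with a penalty $\lambda\pen(s)$ built from the Gaussian width $w_s$ of $K^{(s)}$. His main result \cite[Theorem 2.6]{neykov} says that, for sub-Gaussian design and noise,
\begin{align}\label{eq:original}
\EE\|\widehat\beta-\beta\|_2^2\le C\inf_{1\le t\le p}\ \inf_{x\in K^{(t)}}\left\{\|x-\beta\|_2^2+(\lambda+1)\pen(t)\right\}.
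\end{align}

The proof in \cite{neykov}, which is the only one we know of, bounds two processes on each $K^{(s)}$. The first is handled by the matrix deviation inequality \cite{lmpv} and the second by generic chaining. Both bounds rest on Talagrand's majorizing measure theorem \cite{talagrand}, which compares sub-Gaussian and Gaussian suprema over an arbitrary set. The tails are then integrated and summed over $s$, using subadditivity lemmas for widths and diameters. The general comparison theorem has lately been reproved and strengthened \cite{liu,vanhandel}; see also \cite{songtalagrand}, which derives the stronger form from \cite{talagrand}. We show that \eqref{eq:original} needs no version of it.

Our approach is to measure a vector $v$ by the Gaussian width $\|v\|_*$ of its own orbit under signed permutations. This is a norm, and symmetry gives $\|v\|_*\le w_s$ on $K^{(s)}$. Its dual norm $\|\cdot\|_\circ$ satisfies the deterministic inequality
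\begin{align*}
\exp\big(\|z\|_\circ^2/81\big)\le\frac ep\sum_{j=1}^p e^{z_j^2}.
\end{align*}
The expectation of the right side involves one coordinate at a time, so no chaining or covering is needed. We deduce that a single random variable $T$ with $\EE e^T\le9$ controls both processes on all of $\RR^p$. The sum over $s$ is then replaced by two cases: either the penalty dominates the fluctuations, or the selected level is at most $e^{T/6}$.

The ingredients have clear precedents. The closest is the work of Mendelson \cite[Theorem 1.6 and Lemma 2.1]{mendelson}, who bounds multiplier processes on symmetric sets by comparing monotone rearrangements with Gaussian order statistics, under assumptions on the coordinates alone. The inequality above is a pointwise, exponential form of his idea. Our norm is a SLOPE norm \cite{slope}, and our use of Jensen's inequality follows Bellec, Lecu\'e and Tsybakov \cite[Proposition E.1]{blt}. That only a lower bound on $\|Xv\|_2$ is needed is the premise of the small-ball method, which Lecu\'e and Mendelson \cite{lm} use to obtain rates of the same shape for convex penalties. We get this lower bound by symmetrization and contraction applied to $\|Xv\|_1$, as is done for Gaussian matrices in \cite{pv} and \cite[Section 5]{vershynin}. The basic inequality, the bound $w_s\le sw_1$ and the classical lower bound on Gaussian order statistics all appear in \cite{neykov}. Our contribution is the reduction of the adaptive bound \eqref{eq:original} to one norm and one random variable. Every ingredient we use, including symmetrization and contraction, is proved below.

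Section \ref{sec:notation} fixes notation. Section \ref{sec:regression} describes the model and proves the theorem. Section \ref{sec:discussion} records extensions and limitations of the argument.

\subsection{Definitions and Notation}\label{sec:notation}

Let $[p]=\{1,\dots,p\}$. For $v\in\RR^p$, the number of nonzero entries is $\|v\|_0$, and $v_1^*\ge\dots\ge v_p^*$ are the numbers $|v_j|$ in decreasing order. Throughout, $g\sim N(0,I_p)$, and $w(A):=\EE\sup_{v\in A}\langle g,v\rangle$ is the Gaussian width of $A$. As in \cite{neykov}, the bound $\|Z\|_{\psi_2}\le\sigma$ means that $\EE e^{Z^2/\sigma^2}\le e$.

\begin{definition}[Sub-Gaussian vectors]
A random vector or variable $Z$ is $L$-sub-Gaussian if $\EE e^{\langle Z,v\rangle}\le e^{L^2\|v\|_2^2/2}$ for all $v$.
\end{definition}

This is the condition on the covariates in \cite[Section 2]{neykov}.\footnote{One may instead use $\psi_2$ norms of marginals, or first normalize by the covariance. In Theorem \ref{thm:main} this changes $L$ by a factor depending only on $\lambda_-,\lambda_+$.} Next we define the norm on which the proof is based.

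\begin{definition}[Orbit norm and its dual]
Let $O(v)$ be the set of vectors obtained from $v\in\RR^p$ by permuting coordinates and changing signs. Set
\begin{align*}
\|v\|_*:=w(O(v))=\sum_{j=1}^p v_j^*\,\EE g_j^*,
\qquad
\|z\|_\circ:=\sup_{\|v\|_*\le1}\langle z,v\rangle .
\end{align*}
\end{definition}

The two expressions for $\|v\|_*$ agree by the rearrangement inequality. The first is an average of maxima of linear functions of $v$, and the second is even and positive for $v\ne0$. Hence $\|\cdot\|_*$ is a norm.

\section{High-Dimensional Regression}\label{sec:regression}

We work under the assumptions of \cite[Theorem 2.6]{neykov}. The convex body $K\subset\RR^p$ is invariant under sign changes and permutations. The rows $X_1,\dots,X_N$ of $X$ are independent, centered and $L$-sub-Gaussian, and their covariance satisfies $\lambda_-I_p\preceq\Sigma\preceq\lambda_+I_p$ with $\lambda_->0$. The noise is independent of $X$ and has independent centered entries with $\|\xi_i\|_{\psi_2}\le\sigma$.

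Put $w_s:=w(K^{(s)})$ and $\ell_s:=c\log(e+s)$, where $c\ge6$ is fixed. Both are nondecreasing in $s$. The penalty is
\begin{align*}
\pen(s):=F(w_s,\ell_s),\qquad\text{where}\qquad
F(w,\ell):=\sigma w\bigg(\sqrt{\frac{\ell}{N}}+\frac{\ell}{N}\bigg)+\frac{w^2\ell}{N},
\end{align*}
and the estimator is any measurable choice of
\begin{align}\label{eq:estimator}
(\widehat s,\widehat\beta)\in\argmin_{s\in[p],\ \nu\in K^{(s)}}\left\{\frac1N\|Y-X\nu\|_2^2+\lambda\pen(s)\right\}.
\end{align}

Sub-Gaussianity of the design enters through two standard one-dimensional facts, which are verified in the appendix. With $\kappa:=\lambda_-^{3/2}/(4L^2)$,
\begin{align}
\EE\exp\big((X^\top u)_j^2/(2L)^2\big)&\le\sqrt2
&&\text{for } j\in[p] \text{ and } u\in\RR^N \text{ with } \|u\|_2\le1,\label{eq:coordinate}\\
\EE|\langle X_i,v\rangle|&\ge\kappa\|v\|_2
&&\text{for } i\in[N] \text{ and } v\in\RR^p.\label{eq:firstmoment}
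\end{align}

\subsection{On the orbit norm}

The symmetry of $K$ is used only to obtain
\begin{align}\label{eq:geometry}
\|v\|_*\le w_s\quad\text{for } v\in K^{(s)},\qquad\text{and}\qquad w_s\le sw_1 .
\end{align}
The first bound holds because $O(v)\subseteq K^{(s)}$. For the second, let $v\in K$. Setting all but one coordinate of $v$ to zero gives the midpoint of $v$ and a sign change of $v$, and hence a point of $K^{(1)}$. So each $s$-sparse $v\in K$ is a sum of $s$ points of the convex set $K^{(1)}$, and $K^{(s)}\subseteq sK^{(1)}$.

The next lemma takes the place of the majorizing measure theorem.

\begin{lemma}[Pointwise bound for the dual norm]\label{lem:dual}
For every $z\in\RR^p$,
\begin{align*}
\exp\big(\|z\|_\circ^2/81\big)\le\frac ep\sum_{j=1}^pe^{z_j^2}.
\end{align*}
\end{lemma}

\begin{proof}
Let $M\ge1$ be the logarithm of the right side. Fix $k\in[p]$ and put $r:=\sqrt{\log(ep/k)}\ge1$. Jensen's inequality for $y\mapsto e^{y^2}$ gives
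\begin{align*}
\bigg(\frac1k\sum_{j\le k}z_j^*\bigg)^2\le\log\bigg(\frac1k\sum_{j=1}^pe^{z_j^2}\bigg)=M+r^2-2\le Mr^2 .
\end{align*}
On the Gaussian side, since $(r+y)^2/2\le r^2+y^2$,
\begin{align*}
\PP(|g_1|\ge r)=\sqrt{\frac2\pi}\int_0^\infty e^{-(r+y)^2/2}\,dy\ge\frac{e^{-r^2}}{\sqrt2}\ge\frac{k}{4p}.
\end{align*}
Choose $k$ disjoint blocks in $[p]$, each of size $\lfloor p/k\rfloor\ge p/(2k)$. In each block the largest $|g_j|$ is at least $r$ with probability at least $1-e^{-1/8}\ge1/9$. The $k$ block maxima sum to at most $\sum_{j\le k}g_j^*$, so $\sum_{j\le k}\EE g_j^*\ge kr/9$. Therefore
\begin{align*}
\sum_{j\le k}z_j^*\le 9\sqrt M\sum_{j\le k}\EE g_j^*\qquad\text{for every }k\in[p].
\end{align*}
Given $v\in\RR^p$, multiply by $v_k^*-v_{k+1}^*\ge0$, where $v_{p+1}^*:=0$, and sum over $k$. This yields $\langle z,v\rangle\le\sum_jz_j^*v_j^*\le9\sqrt M\|v\|_*$, that is, $\|z\|_\circ^2\le81M$.
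\end{proof}

Taking $z=X^\top u/(2L)$ and using \eqref{eq:coordinate}, we get
\begin{align}\label{eq:key}
\EE\exp\big(\|X^\top u\|_\circ^2/(18L)^2\big)\le\sqrt2\,e<4\qquad\text{whenever }\|u\|_2\le1 .
\end{align}
By conditioning, this also holds for random $u$ independent of $X$. We apply it twice, with $u$ proportional first to a vector of random signs and then to the noise.

\subsection{Main result and proof}

\begin{theorem}[Neykov's oracle inequality, with explicit constants]\label{thm:main}
Under the assumptions above, let $\lambda\ge\lambda_0:=\max\{72L,\,2(36L)^2\}$. Then the estimator \eqref{eq:estimator} satisfies
\begin{align*}
\EE\|\widehat\beta-\beta\|_2^2\le\inf_{t\in[p]}\ \inf_{x\in K^{(t)}}
\left\{\Big(2+\frac{16\lambda_+}{\kappa^2}\Big)\|x-\beta\|_2^2+\frac{88}{\kappa^2}\,\lambda\pen(t)\right\}.
\end{align*}
In particular, \eqref{eq:original} holds for all $N$ and $p$, with $C$ depending only on $L,\lambda_-,\lambda_+$.
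\end{theorem}

\subsubsection{Lower bound on the empirical norm}

\begin{lemma}[Empirical norm bound]\label{lem:norm}
There is a random variable $U\ge0$ with $\EE e^U\le4$ such that, simultaneously for all $v\in\RR^p$,
\begin{align*}
\kappa\|v\|_2\le\frac{\|Xv\|_2}{\sqrt N}+36L\|v\|_*\sqrt{\frac UN}.
\end{align*}
\end{lemma}

\begin{proof}
All suprema in this proof are over $\|v\|_*\le1$. They are nonnegative, as $v=0$ is allowed. Let
\begin{align*}
\Delta:=\sup_v\big(\EE\|Xv\|_1-\|Xv\|_1\big),\qquad U:=\frac{\Delta^2}{(36L)^2N}.
\end{align*}
By \eqref{eq:firstmoment}, homogeneity and the Cauchy--Schwarz inequality, every $v\in\RR^p$ satisfies
\begin{align*}
\kappa N\|v\|_2\le\EE\|Xv\|_1\le\sqrt N\|Xv\|_2+\Delta\|v\|_* ,
\end{align*}
which is the stated bound.

It remains to estimate $\EE e^U=\EE\Phi(\Delta)$, where $\Phi(y):=\exp\big(y^2/((36L)^2N)\big)$ is convex and increasing on $[0,\infty)$. Let $X'$ be a copy of $X$ and let $\varepsilon$ be uniform on $\{-1,1\}^N$, with $X,X',\varepsilon$ independent. Then
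\begin{align*}
\EE\Phi(\Delta)\le\EE\Phi\Big(\sup_v\sum_i\varepsilon_i\big(|\langle X_i',v\rangle|-|\langle X_i,v\rangle|\big)\Big)
\le\EE\Phi\Big(2\sup_v\sum_i\varepsilon_i|\langle X_i,v\rangle|\Big).
\end{align*}
The first step uses Jensen's inequality in $X'$ and the fact that swapping $X_i$ with $X_i'$ preserves the joint law. The second bounds the supremum by a sum $S+S'$ of two identically distributed suprema and uses $2\Phi(S+S')\le\Phi(2S)+\Phi(2S')$.

We now remove the absolute values one at a time; this is an easy case of the contraction principle \cite[Theorem 4.12]{lt}. Condition on everything except $\varepsilon_i$. Write $b(v)=\langle X_i,v\rangle$, and let $f(v)$ be the sum of the other $N-1$ terms. Then
\begin{align*}
\sup(f+|b|)&=\max\{\sup(f+b),\ \sup(f-b)\},\\
\sup(f-|b|)&\le\min\{\sup(f+b),\ \sup(f-b)\}.
\end{align*}
Since $\Phi$ is increasing, replacing $\varepsilon_i|b|$ by $\varepsilon_ib$ cannot decrease the average over $\varepsilon_i$. After $N$ such steps, \eqref{eq:key} with $u=\varepsilon/\sqrt N$ gives $\EE\Phi(\Delta)\le\EE\Phi(2\|X^\top\varepsilon\|_\circ)\le4$.
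\end{proof}

\subsubsection{Upper bound on the noise term}

\begin{lemma}[Multiplier bound]\label{lem:noise}
There is a random variable $V\ge0$ with $\EE e^V\le5$ such that, simultaneously for all $v\in\RR^p$,
\begin{align*}
\frac1N\langle\xi,Xv\rangle\le18L\sigma\|v\|_*\bigg(\sqrt{\frac VN}+\frac VN\bigg).
\end{align*}
\end{lemma}

\begin{proof}
We may assume $\sigma>0$. Let $u:=\xi/\|\xi\|_2$, with $u:=0$ if $\xi=0$, and set
\begin{align*}
V:=\max\bigg\{\frac{\|X^\top u\|_\circ^2}{(18L)^2},\ \frac{\|\xi\|_2^2}{\sigma^2}-N\bigg\}.
\end{align*}
By \eqref{eq:key} and independence, $\EE e^V\le4+e^{-N}\prod_i\EE e^{\xi_i^2/\sigma^2}\le5$. Moreover,
\[
\langle\xi,Xv\rangle\le\|\xi\|_2\,\|X^\top u\|_\circ\,\|v\|_*\le\sigma\big(\sqrt N+\sqrt V\big)\cdot18L\sqrt V\,\|v\|_* .\qedhere
\]
\end{proof}

\subsubsection{From the basic inequality to the oracle inequality}

\begin{proof}[Proof of Theorem \ref{thm:main}]
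Fix $t\in[p]$ and $x\in K^{(t)}$, and put
\begin{align*}
a:=x-\beta,\qquad h:=\widehat\beta-x,\qquad m:=\max\{\widehat s,t\},\qquad T:=\max\{U,V\}.
\end{align*}
Then $\EE e^T\le9$, and $\|h\|_*\le2w_m$ by \eqref{eq:geometry}. Compare the objective in \eqref{eq:estimator} at $(\widehat s,\widehat\beta)$ and at $(t,x)$. Expanding the squares and using $-2\langle Xa,Xh\rangle\le2\|Xa\|_2^2+\frac12\|Xh\|_2^2$, we find
\begin{align*}
\frac{\|Xh\|_2^2}{2N}\le\frac2N\|Xa\|_2^2+\frac2N\langle\xi,Xh\rangle+\lambda\pen(t)-\lambda\pen(\widehat s).
\end{align*}
Lemmas \ref{lem:norm} and \ref{lem:noise} give
\begin{align*}
\frac{\kappa^2}4\|h\|_2^2\le\frac{\|Xh\|_2^2}{2N}+2(36L)^2\,\frac{w_m^2T}{N},
\qquad
\frac2N\langle\xi,Xh\rangle\le72L\sigma w_m\bigg(\sqrt{\frac TN}+\frac TN\bigg).
\end{align*}
As $\lambda\ge\lambda_0$, these three inequalities combine to
\begin{align}\label{eq:basic}
\frac{\kappa^2}4\|h\|_2^2\le\frac2N\|Xa\|_2^2+\lambda\big\{F(w_m,T)+\pen(t)-\pen(\widehat s)\big\}.
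\end{align}

If $T\le\ell_m$, then $F(w_m,T)\le\pen(m)\le\pen(\widehat s)+\pen(t)$, because $m$ is one of $\widehat s$ and $t$. If $T>\ell_m$, then $T\ge1$ and $m\le e^{T/6}$. Since $w_m\le mw_1$ and $\ell_1\ge1$, in this case
\begin{align*}
F(w_m,T)\le m^2T\,F(w_1,\ell_1)\le Te^{T/3}\pen(1)\le e^T\pen(t).
\end{align*}
In both cases,
\begin{align}\label{eq:absorb}
F(w_m,T)\le\pen(\widehat s)+(1+e^T)\pen(t).
\end{align}
Substitute this in \eqref{eq:basic}, so that $\pen(\widehat s)$ cancels, and take expectations. Using $\EE\|Xa\|_2^2\le N\lambda_+\|a\|_2^2$ and $\EE e^T\le9$, we obtain
\begin{align*}
\frac{\kappa^2}4\,\EE\|h\|_2^2\le2\lambda_+\|a\|_2^2+11\lambda\pen(t).
\end{align*}
The theorem follows from $\|\widehat\beta-\beta\|_2^2\le2\|h\|_2^2+2\|a\|_2^2$.
\end{proof}

\section{Discussion}\label{sec:discussion}

The proof uses less than the theorem assumes. Inequality \eqref{eq:coordinate} needs only independent rows whose individual entries are $L$-sub-Gaussian. Theorem \ref{thm:main} therefore holds for any such design that satisfies \eqref{eq:firstmoment} for some $\kappa>0$ and has $\Sigma\preceq\lambda_+I_p$. The noise need not be centered, and $\beta$ need not lie in $K$. Also, \eqref{eq:absorb} stays true when $\pen$ is increased, so any deterministic $\widetilde{\pen}\ge\pen$ may be used in both the estimator and the bound. This covers the computable upper bounds $\widetilde w_s\ge w_s$ of \cite[Section 2.2]{neykov}, without the quasi-subadditivity condition imposed there.

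The argument is specific to symmetric sets, since it relies on $O(v)\subseteq K^{(s)}$. It also does not reproduce the two-sided estimate of \cite[Lemma 2.7]{neykov}: our Lemma \ref{lem:norm} is one-sided and loses a constant factor, which is harmless for the oracle inequality. We have not revisited the computational and minimax results of \cite{neykov}, nor tried to optimize the constants.

\appendix

\section{Supplemental Proofs}

\begin{proof}[Proof of \eqref{eq:coordinate} and \eqref{eq:firstmoment}]
Let $Z$ be an $L$-sub-Gaussian variable independent of $g_1$. Integrating in either order gives
\begin{align*}
\EE e^{Z^2/(4L^2)}=\EE e^{g_1Z/(\sqrt2L)}\le\EE e^{g_1^2/4}=\sqrt2 .
\end{align*}
When $\|u\|_2\le1$, the variable $(X^\top u)_j=\sum_iu_iX_{ij}$ is $L$-sub-Gaussian by independence of the rows. This proves \eqref{eq:coordinate}.

Now take $Z=\langle X_i,v\rangle$ with $\|v\|_2=1$. Since $e^y\ge1+y^2/2$ for $y\ge0$, the same display gives $\EE Z^4\le32(\sqrt2-1)L^4\le16L^4$. By H\"older's inequality,
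\begin{align*}
\lambda_-^3\le(\EE Z^2)^3\le(\EE|Z|)^2\,\EE Z^4\le16L^4(\EE|Z|)^2,
\end{align*}
which is \eqref{eq:firstmoment}.
\end{proof}

\end{document}
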